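\documentclass{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\Y}{\mathbb{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{On testing substitutability one set at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Croitoru and Mehlhorn~\cite{CM} showed that substitutability of a strict preference list with $N$ members over a universe $U$ can be decided in time $O(|U|^2\cdot N^2)$, improving the bounds $O(|U|^3\cdot N^3)$ of~\cite{HIK} and $O(|U|^2\cdot N^3)$ of~\cite{ABH}. Their algorithm searches the pairs of members of the list in a prescribed order. This note gives a simpler proof of their bound. Each member is examined on its own, using $2|U|$ evaluations of the choice function, and correctness follows from one chain of inclusions.
\end{abstract}

\end{frontmatter}

Let $U$ be a finite set of alternatives. A \emph{choice function} $f$ selects a subset $f(A)\subseteq A$ from each $A\subseteq U$, and the elements of $A-f(A)$ are \emph{rejected from $A$}. The function is \emph{substitutable} if whatever is rejected from a set is rejected from all its supersets, that is,
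\[ f(B)\cap A\subseteq f(A)\qquad\text{whenever } A\subseteq B\subseteq U. \]

A (strict) \emph{preference list} $\Y$ is a sequence of $N$ subsets of $U$ that ends with the empty set. Throughout, $f$ is the choice function it induces: $f(A)$ is the earliest member of $\Y$ that is a subset of $A$. We store sets as bit vectors, so one pass over $\Y$ evaluates $f$ in time $O(|U|\cdot N)$.

As an example, take $U=\{a,b,c\}$ and $\Y=(\{b,c\},\{a,c\},\{a\},\{b\},\{c\},\emptyset)$. Here $b$ is rejected from $\{a,b\}$ but selected from $\{a,b,c\}$, so $f$ is not substitutable. The economic background of the problem is described in~\cite{HIK}.

Like the earlier papers, we use the well-known property
\[ (\mathit{outcast}):\qquad f(B)\subseteq A\subseteq B\quad\text{implies}\quad f(A)=f(B). \]
It holds for every preference list: $f(B)$ is a subset of $A$, and no earlier member is even a subset of $B$.

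For $X\in\Y$, let
\[ R_X=\{x\in U : x\notin f(X\cup\{x\})\} \]
consist of the alternatives that are rejected when offered singly along with $X$. The test is to offer all of them at once, along with $X$ and one arbitrary alternative, and to see whether they are still rejected. The example fails this test, since $R_{\{a\}}=\{b\}$ and offering $c$ as well brings $b$ back.

\begin{theorem}\label{thm:test}
The choice function $f$ induced by a preference list $\Y$ is substitutable if and only if
\begin{equation}\label{eq:test}
f(X\cup R_X\cup\{y\})\cap R_X=\emptyset\qquad\text{for all $X\in\Y$ and $y\in U$.}
\end{equation}
\end{theorem}
\textit{Proof.} Each $x\in R_X$ is rejected from $X\cup\{x\}$. If $f$ is substitutable, $x$ is also rejected from the superset $X\cup R_X\cup\{y\}$. This is~(\ref{eq:test}).

Now suppose that (\ref{eq:test}) holds. Since supersets can be built one element at a time, it suffices to show that whatever is rejected from a set $A$ is rejected from $A\cup\{y\}$. Put $X=f(A)$ and $B=X\cup R_X\cup\{y\}$. By (outcast), $f(X\cup\{x\})=X$ for every $x\in A$, and so
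\begin{equation}\label{eq:rejected}
A-X\subseteq R_X.
\end{equation}
Using (\ref{eq:test}) for the first inclusion and (\ref{eq:rejected}) for the last, we get
\[ f(B)\ \subseteq\ X\cup\{y\}\ \subseteq\ A\cup\{y\}\ \subseteq\ B. \]
Hence $f(A\cup\{y\})=f(B)$ by (outcast). This set is disjoint from $R_X$ by~(\ref{eq:test}), and therefore from $A-f(A)$ by~(\ref{eq:rejected}). \hfill$\Box$

\begin{figure}[t]
\hrule
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>\textbf{for all} $X\in\Y$ \textbf{do}\\
\>\>$R:=\{x\in U : x\notin f(X\cup\{x\})\}$;\\
\>\>\textbf{for all} $y\in U$ \textbf{do}\\
\>\>\>\textbf{if} $f(X\cup R\cup\{y\})\cap R\neq\emptyset$ \textbf{then return} NOT SUBSTITUTABLE;\\
\>\textbf{return} SUBSTITUTABLE
\end{tabbing}
\hrule
\caption{The test of Theorem~\ref{thm:test}.}\label{fig:test}
\end{figure}

\medskip

Figure~\ref{fig:test} checks (\ref{eq:test}) literally. It evaluates $f$ at most $2|U|$ times for each of the $N$ members, at a cost of $O(|U|\cdot N)$ per evaluation. This proves the main result of~\cite{CM}.

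\begin{corollary}\label{cor:main}
For every strict preference list of length $N$ over $U$, the algorithm of Figure~\ref{fig:test} decides in time $O(|U|^2\cdot N^2)$ whether the induced choice function is substitutable.
\end{corollary}

\noindent\textbf{Remarks.} (a) The closest earlier work is~\cite{CM}. Following \cite{HIK,ABH}, it reduces non-substitutability to the existence of a witness pair of members. Evaluating $f$ for every pair is too slow, so it tabulates the effect of single alternatives on each member, and proves that the table recognizes a witness provided that no earlier witness exists. Theorem~\ref{thm:test} needs so few evaluations that each can be done by a plain scan. The reduction to pairs, the table, the argument about the search order, and the preprocessing for coherence and completeness all become unnecessary.

Several ingredients are borrowed. The set $R_X$ is a variant of the set of alternatives to which $X$ is \emph{insensitive} in~\cite{CM}. For substitutable $f$, the set $X\cup R_X$ is the closure of $X$ in Koshevoy's convex geometry~\cite{K}; see also \cite[Section~3]{DK}. It is standard that substitutability can be checked by adding one element at a time. We have not found criterion~(\ref{eq:test}) in the literature.

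\smallskip

(b) The witnesses of~\cite{CM} are easily recovered. Assume, as is done there, that $\Y$ is \emph{coherent}: no member contains an earlier one. Then $f(X)=X$ for each $X\in\Y$, and (outcast) gives $R_X=\{x\notin X: f(X\cup\{x\})=X\}$. In our notation, a \emph{witness} is a pair $(X,Y)$ of members such that $X$ precedes $Y$, $f(X\cup Y)=X$, and $X\cap R_Y\neq\emptyset$. Observe that if $B$ contains a member $X$ and $Z=f(B)$ meets $R_X$, then $(Z,X)$ is a witness. Indeed, $Z\neq X$, so $Z$ precedes $X$, and $f(Z\cup X)=Z$ by (outcast). Thus every failed test in Figure~\ref{fig:test} supplies a witness.

The same observation is the core of the proof of \cite[Theorem~6]{CM}, which we did not need. That theorem says: if $X$ precedes $Y$ and no witness has its first component before $X$, then $(X,Y)$ is a witness exactly when $Y-X\subseteq R_X$ and $X\cap R_Y\neq\emptyset$.\footnote{In the last condition the arXiv version prints ``sensitive'' where ``insensitive'' is required, as the list $(\{a\},\emptyset)$ shows.} Necessity follows by taking $A=X\cup Y$ in (\ref{eq:rejected}), which used only (outcast). For sufficiency, $f(X\cup Y)$ misses $R_X$ by the observation. It is therefore a subset of $X$, and equals $f(X)=X$ by (outcast).

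\smallskip

(c) A factor $|U|$ can be saved in Corollary~\ref{cor:main}. For fixed $A$, a single pass over $\Y$ finds all the values $f(A\cup\{y\})$ in time $O(|U|\cdot N)$, because $f(A\cup\{y\})$ is the first member $Z$ with $Z-A\subseteq\{y\}$. Each $X$ then requires two passes, with $A=X$ and $A=X\cup R_X$, and at most $N$ distinct members have to be intersected with $R_X$. The total time is $O(|U|\cdot N^2)$. We do not address weak preferences, which are treated in~\cite{ABH}.

\end{document}
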